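# SHARP REGULARITY THRESHOLDS FOR FINITE DIFFERENCE APPROXIMATIONS OF DIFFERENTIAL INCLUSIONS WITH FREE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mordukhovich's penalized Euler scheme with optimized stepsize for autonomous, Lipschitzian, relaxation stable Bolza problems with free time. Its transversality condition contains a defect term, and the passage to the averaged Hamiltonian condition rests on this term tending to zero. This was asserted for Riemann integrable optimal velocities $w$ and left open in general. We show that it fails for a polynomial problem whose solution has one switching. We then find the regularity that guarantees it in three classes: 1) absolute continuity of $tw(t)$ for general problems; 2) the condition $\int_0^1\omega(\delta)\delta^{-3/2}d\delta<\infty$ on a concave modulus of continuity of $w$ for problems convex in velocities; 3) the condition $\omega(\delta)=o(\sqrt\delta)$ when the only endpoint constraint fixes the initial state. We construct counterexamples for every Lipschitz arc violating 1), taken as a component of the solution, and for every modulus violating 2) or 3). Rescaling time in the penalty removes the defect. Even then the limiting Hamiltonian can be, up to a positive factor, any Lipschitz function with mean zero.

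## 1. Introduction

This paper deals with the free-time problem $(P)$ of minimizing

$$J[x,T]:=\varphi_0(x(0),x(T),T)+\int_0^Tf(x(t),\dot x(t))\,dt \tag{1.1}$$

under endpoint constraints and a Lipschitzian inclusion $\dot x\in F(x)$ with compact, possibly nonconvex values. We fix an optimal solution $\{\bar x(\cdot),\bar T\}$ and write $w:=\dot{\bar x}$.

Extending his fixed-time method [9], Mordukhovich [8] derived necessary conditions for $(P)$ from Euler approximations with $K$ steps. The stepsize $T/K$ is optimized, and a penalty on the $L^2$-distance between the discrete velocity and $w$ forces strong convergence. The limiting conditions are the refined Euler-Lagrange inclusion and a transversality condition involving

$$\bar H:=\frac1{\bar T}\int_0^{\bar T}H(t)\,dt,\qquad H(t):=\langle p(t),w(t)\rangle-\lambda_0f(\bar x(t),w(t)). \tag{1.2}$$

If the endpoint data do not depend explicitly on $T$, the latter condition requires

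$$\bar H=0. \tag{1.3}$$

Differentiating the penalty in $T$ adds a term $\lambda_0\varrho_K$ to the discrete transversality condition. We call $\varrho_K$ the *defect*. In [8, (6.18)] it is asserted that $\varrho_K\to0$ whenever $w$ is Riemann integrable, and [8, Remark 5.5] asks about more general velocities.

Necessary conditions for nonconvex inclusions were later obtained by other methods by Ioffe [7] and by Vinter and Zheng [12]. Free-time versions, with a constant Hamiltonian in the autonomous case, are in [11, Chapter 8]. These results do not concern limits of discrete multipliers. Meanwhile, schemes with optimized steps and the averaged condition have been carried over to sweeping processes [3–5], and the same defect appears in [3, Theorem 4.1]. We do not examine those extensions here. We know of no earlier work that determines when the defect vanishes.

Our first result is that Riemann integrability does not suffice. We then answer the question of [8] for autonomous problems with locally Lipschitzian data and relaxation stability. In the table, $\omega$ is a concave modulus of continuity of $w$.

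| Class of problems | Sharp condition ensuring $\lambda_0\varrho_K\to0$ |
|---|---|
| General (Theorem 4.1) | $tw(t)$ is absolutely continuous |
| Convex in velocities (Theorem 5.1) | $\int_0^1\omega(\delta)\delta^{-3/2}d\delta<\infty$ |
| Fixed initial state, no other endpoint constraint (Theorem 6.1) | $\omega(\delta)=o(\sqrt\delta)$ |

Sharpness has the following meaning. Every Lipschitz arc violating the first condition is a component of the unique solution of a problem for which *no* limit of discrete multipliers satisfies (1.3). Every modulus violating the second condition admits a convex problem with the same failure. Every modulus violating the third admits a problem of the third class with failure along a subsequence.

The existence of multipliers stated in [8, Theorem 6.1] remains true, and a change of the penalty repairs its proof. However, with either penalty the limiting multipliers need not have a constant Hamiltonian.

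The closest earlier phenomenon known to us is due to Stewart and Anitescu [10]. They found gradient errors of order one when equations with discontinuous right-hand sides are discretized. See also [2] for free-time conditions with data discontinuous in time. Our data, in contrast, are autonomous and Lipschitzian. Section 5 uses Young's dyadic estimate [13] and the mechanism of small paths with nonvanishing area, familiar from rough path theory [6]. The time rescaling in Section 7 is classical.

Section 2 describes the scheme, and Section 3 gives the example with one switching. Sections 4–6 treat the three classes. Section 7 concerns the rescaled scheme, and Section 8 contains final remarks.

Throughout, $N$ and $\partial$ are the limiting normal cone and subdifferential, and $B$ is the closed unit ball. Constants $C$ do not depend on $K$. Statements about discrete problems refer to large $K$, and the terms $o(1)$ are uniform over the grid.

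## 2. Problem Formulation and Finite Difference Approximations

Problem $(P)$ consists of minimizing (1.1) over Lipschitz trajectories of $\dot x\in F(x)$ whose endpoints $(x(0),x(T),T)$ lie in a set $\Omega$ and satisfy

$$\varphi_i\le0\quad(1\le i\le q),\qquad \varphi_i=0\quad(q<i\le q').$$

We always assume:

**(H)** $F$ has nonempty compact values; $F$, $f$, and the $\varphi_i$ are locally Lipschitzian; $\Omega$ is closed; and $\{\bar x,\bar T\}$ is optimal. Moreover, $(P)$ is *relaxation stable*: convexification in velocities does not lower its infimum.

We take $\bar T=1$ to simplify notation. The scheme needs $\bar x$ on an interval $[0,1+\varepsilon]$, where $0<\varepsilon\le1/2$. We regard it as a given Lipschitz arc there. Each regularity assumption below is preserved by the extension $w(t):=w(1)$ for $t>1$.

Put $h=T/K$ and $t_j=jh$. A discrete trajectory satisfies $x_{j+1}=x_j+hv_j$ with $v_j\in F(x_j)$, and $x^K(\cdot)$ is its piecewise linear interpolant. Sums over $j$ run from $0$ to $K-1$. Problem $(P_K)$ of [8] is to minimize

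$$J_K:=\varphi_0(x_0,x_K,T)+h\sum_jf(x_j,v_j)+|x_0-\bar x(0)|^2+(T-1)^2+\int_0^T|\dot x^K-w|^2dt \tag{2.1}$$

subject to the localization $T\le1+\varepsilon$, $|x_j-\bar x(t_j)|\le\varepsilon$, and to perturbed endpoint constraints.

To define these constraints, take discrete trajectories $\zeta^K$ on $[0,1]$ that start at $\bar x(0)$ and converge to $\bar x$ in $W^{1,2}$ [8, Lemma 3.1]. With $\bar E=(\bar x(0),\bar x(1),1)$ and $E_K=(\bar x(0),\zeta^K(1),1)$, one requires

$$\varphi_i\le\varphi_i(E_K)-\varphi_i(\bar E)\quad(1\le i\le q),\qquad|\varphi_i|\le|\varphi_i(E_K)|\quad(i>q),$$

and $(x_0,x_K,T)\in\Omega_K:=\Omega+|E_K-\bar E|B$. In our examples $\Omega$ is the whole space and the tolerances for the $\varphi_i$ vanish, so the choice of $\zeta^K$ is immaterial.

Consider an optimal solution of $(P_K)$, with final time $T_K$. Let $w_j$ be the mean of $w$ over $[t_j,t_{j+1}]$, and put $e_j:=v_j-w_j$. The *multipliers* of [8, Theorem 5.2, Corollary 5.3, and Remark 5.5] are numbers $\lambda_i$ and vectors $p_j$ with $|p_K|+\sum_i|\lambda_i|=1$. They satisfy $\lambda_i\ge0$ for $i\le q$, $\lambda_i=0$ for inactive inequalities, and

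$$\Big(\frac{p_{j+1}-p_j}h,\ p_{j+1}-2\lambda_0e_j\Big)\in\lambda_0\partial f(x_j,v_j)+N((x_j,v_j);\operatorname{gph}F), \tag{2.2}$$

$$\big(p_0+2\lambda_0(\bar x(0)-x_0),\ -p_K,\ \bar H_K+2\lambda_0(1-T_K)+\lambda_0\varrho_K\big)\in\partial\Big(\sum_i\lambda_i\varphi_i\Big)+N(\cdot\,;\Omega_K). \tag{2.3}$$

The right side of (2.3) is evaluated at $(x_0,x_K,T_K)$, and

$$\bar H_K:=\frac1K\sum_j\big[\langle p_{j+1},v_j\rangle-\lambda_0f(x_j,v_j)\big],$$

$$\varrho_K:=\frac1{T_K}\sum_j\big[t_j|v_j-w(t_j)|^2-t_{j+1}|v_j-w(t_{j+1})|^2\big]. \tag{2.4}$$

If $w$ is discontinuous at one of $t_1,\dots,t_K$, then [8] replaces (2.4) by an inclusion. In that case we allow $\varrho_K$ to be *any* real number.

We quote the following facts from Theorem 3.2 and the proof of Theorem 6.1 in [8]. They do not depend on (6.18) of that paper.

**2.1. PROPOSITION.** *For any sequence of optimal solutions and multipliers:*

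(i) *$T_K\to1$, $\max_j|x_j-\bar x(t_j)|\to0$, and $\int_0^{T_K}|\dot x^K-w|^2dt\to0$. In particular, $h\sum_j|e_j|^2\to0$.*

(ii) *$|p_j|\le C$ and $|p_{j+1}-p_j|\le Ch$. Along subsequences the multipliers converge to nontrivial multipliers satisfying the refined Euler-Lagrange inclusion, and $\bar H_K\to\bar H$.*

(iii) *If $\lambda_0\varrho_K\to0$, these limits satisfy*

$$(p(0),-p(1),\bar H)\in\partial\Big(\sum_i\lambda_i\varphi_i\Big)(\bar E)+N(\bar E;\Omega). \tag{2.5}$$

*Optimal solutions of $(P_K)$ exist for all large $K$.*

**2.2. DEFINITION.** The scheme *breaks down* if, for every choice of optimal solutions and multipliers, no subsequential limit satisfies (2.5).

When $\Omega$ is the whole space and the $\varphi_i$ do not depend explicitly on $T$, (2.3) gives

$$\bar H_K+\lambda_0\varrho_K=2\lambda_0(T_K-1). \tag{2.6}$$

In this case (2.5) implies (1.3), so the scheme breaks down if always $\liminf|\lambda_0\varrho_K|>0$.

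**2.3. LEMMA.** *In the setting of (2.6), let $F(x)=Ax+D$ with $A^2=0$. Suppose that the equality constraints fix some coordinates of $x(0)$ and that the inequalities are inactive at the discrete solutions. Assume that $f$ is $C^1$ near each $(x_j,v_j)$, with $A^*\nabla_xf=A^*\nabla_vf=0$ at these points, and that $|A^*p_K|\le o(1)\lambda_0$. Then $\liminf\lambda_0>0$ and*

$$\frac{p_j}{\lambda_0}=\frac{p_K}{\lambda_0}-h\sum_{k=j}^{K-1}\nabla_xf(x_k,v_k)+o(1),\qquad\varrho_K=-\frac{\bar H_K}{\lambda_0}+o(1).$$

*Proof.* Normals to $\operatorname{gph}F$ have the form $(-A^*n,n)$. Hence (2.2) gives

$$(p_{j+1}-p_j)/h=\lambda_0\nabla_xf(x_j,v_j)-A^*p_{j+1}+2\lambda_0A^*e_j.$$

Applying $A^*$ shows that $A^*p_j=A^*p_K$ for all $j$. By (2.3), $p_K=O(\lambda_0)$. Therefore all $p_j$ are $O(\lambda_0)$, and so are the equality multipliers, again by (2.3). The normalization yields $\liminf\lambda_0>0$. The two formulas follow from $h\sum_j|e_j|\to0$ and (2.6). □

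All our examples have a coordinate $s$ with $\dot s=1$. We denote the corresponding unit vector by $\mathbf s$.

## 3. A Problem with One Switching

Let $t_*=1/\sqrt2$ and consider the problem

$$\text{minimize }-s(T)+\int_0^T(s-t_*)\dot y\,dt,\qquad\dot s=1,\quad\dot y\in[0,3],\quad s(0)=y(0)=0,\quad s(T)\le1. \tag{3.1}$$

It is convex in velocities and satisfies (H). Its unique solution has $T=1$, with $\dot y=3$ before $t_*$ and $\dot y=0$ afterwards. We use the same velocity beyond $t=1$.

**3.1. THEOREM.** *For problem (3.1) one has $\liminf|\varrho_K|\ge1$, and the scheme breaks down.*

*Proof.* The tolerances vanish, so $T\le1$ in $(P_K)$. Fix $T$ near $1$ and write $t_*=(m+\sigma)h$, where $m$ is an integer and $0\le\sigma<1$. The minimization over the $y$-velocities $u_j$ splits over the cells. It gives $u_j=3$ for $j<m$, $u_j=0$ for $j>m$, and $u_m=3\sigma+O(h)$. The resulting cost is

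$$V_K(T)=-T+(1-T)^2-\tfrac32t_*^2-\tfrac32t_*h+9h\sigma(1-\sigma)+O(K^{-2}).$$

By (2.2) and (2.3), $p_j=(\lambda_0-\lambda_1-\lambda_0h\sum_{k\ge j}u_k)\mathbf s$. Thus $\bar H_K=\lambda_0-\lambda_1+O(h\lambda_0)$, and (2.6) gives

$$\lambda_1=\lambda_0(1+\varrho_K+o(1)). \tag{3.2}$$

If $T_K<1$, then $\lambda_1=0$. Nontriviality forces $\lambda_0>0$, so $\varrho_K=-1+o(1)$.

If $T_K=1$, then the irrational number $t_*$ is not a node. Only the cell $m$ contributes to (2.4), and

$$\varrho_K=9t_*(1-2\sigma)+O(1/K).$$

The time $T':=Kt_*/(m+1)<1$ makes $t_*$ a node, and

$$V_K(T')-V_K(1)=(1-\sigma)(\sqrt2-9\sigma)/K+O(K^{-2}).$$

Optimality therefore excludes $\sigma\in[1/4,3/4]$. Hence $|\varrho_K|>3$ in this case.

In both cases $\varrho_K$ is bounded. By (3.2) all multipliers are $O(\lambda_0)$, so $\liminf\lambda_0>0$. Now apply (2.6). □

*3.2. Remark.* In [8, (6.18)] the nodal values of $w$ are replaced by $w(t)$ inside integrals that carry the factors $j$ and $j+1$. Riemann integrability controls the replacement error only before it is multiplied by these factors, which are of order $K$.

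## 4. Nonconvex Differential Inclusions

**4.1. THEOREM.** (i) *If (H) holds and $tw(t)$ is absolutely continuous on $[0,1+\varepsilon]$, then $\varrho_K\to0$.*

(ii) *Let $\bar y:[0,1+\varepsilon]\to\mathbf R^m$ be Lipschitzian, and suppose that $t\dot{\bar y}(t)$ does not agree a.e. on $[0,1]$ with an absolutely continuous function. Then there is a problem in $\mathbf R^{m+5}$ satisfying (H), with $F(x)=Ax+D$ and unique solution*

$$\bar x(t)=(t,\ t^2/2,\ 0,\ 0,\ 0,\ \bar y(t)),\qquad\bar T=1,$$

*for which the scheme breaks down.*

*Proof of* (i). The function $t\dot w=(tw)'-w$ is integrable. Integrating the derivative of $t|v_j-w(t)|^2$ over each cell turns (2.4) into

$$T_K\varrho_K=-\int_0^{T_K}|\dot x^K-w|^2dt+2\int_0^{T_K}\langle\dot x^K-w,\ t\dot w\rangle\,dt.$$

The difference $\dot x^K-w$ is bounded and tends to zero in measure. Hence both integrals tend to zero. □

Assertion (ii) requires two lemmas. The first finds velocity profiles whose penalty is small but steep in $T$. Put $\bar u:=\dot{\bar y}$ and

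$$\Xi(Y,T):=\int_0^T|Y(t/T)-\bar u(t)|^2dt,\qquad Y\in L^\infty([0,1];\mathbf R^m).$$

**4.2. LEMMA.** *Under the assumption of (ii), there is $c\in(0,1/4]$ with the following property. For every $\delta\in(0,1/2)$ there are $Y$ with $|Y-\bar u|\le1$ and distinct $T',T''\in[1-\delta,1]$ such that*

$$\Xi(Y,T')\le\delta,\qquad\Xi(Y,T')-\Xi(Y,T'')\ge2c|T'-T''|.$$

*Proof.* Put $W(t)=t\bar u(t)$. For some $c_0>0$ there are functions $\phi\in C_c^\infty((0,1);\mathbf R^m)$ of arbitrarily small $L^1$-norm such that

$$|\phi|\le1,\qquad\int_0^1\langle\dot\phi,W\rangle\,dt\ge c_0.$$

Indeed, if the distribution $W'$ is not a finite measure, we can even make $\|\phi\|_\infty$ arbitrarily small. Otherwise its total variation gives a positive mass $2c_0$ to a compact null set in $(0,1)$. We then choose $\phi$ supported in a small open neighborhood of this set.

The difference

$$\Delta(T):=\Xi(\bar u+\phi,T)-\Xi(\bar u-\phi,T)=4T\int_0^1\langle\phi,\bar u\rangle\,dt-4\int_0^T\langle\phi(t/T),\bar u(t)\rangle\,dt$$

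is smooth near $T=1$. If $\|\phi\|_1$ is small, then

$$\Delta'(1)=4\int_0^1\langle\phi,\bar u\rangle\,dt+4\int_0^1\langle\dot\phi,W\rangle\,dt>2c_0$$

and $\Xi(\bar u\pm\phi,1)<\delta$. Dilations are continuous in $L^2$, so also $\Xi(\bar u\pm\phi,T)<\delta$ for $T<1$ close to $1$. For such $T$, one of $Y=\bar u\pm\phi$ satisfies $|\Xi(Y,1)-\Xi(Y,T)|\ge c_0(1-T)$. Order the pair $\{T,1\}$ suitably and take $c=\min\{c_0/2,1/4\}$. □

The second lemma provides an endpoint constraint that detects the number of steps. Let the state include coordinates with

$$\dot s=1,\qquad\dot z=s,\qquad\dot a=0,\qquad s(0)=z(0)=0, \tag{4.1}$$

where $a(0)$ is free and $a=0$ on $\bar x$. Define

$$\nu(x):=(s^2-2z)/\max\{s,1/2\}^2.$$

Then $\nu=0$ along all original and relaxed trajectories. On a $K$-step trajectory with $T\ge1/2$ we have $z_K=h^2K(K-1)/2$, so $\nu(x_K)=1/K$. Put

$$a_i:=2^{-i},\qquad I_i:=[\tfrac34a_i,\tfrac54a_i],\qquad\psi(a):=-|a|+3\operatorname{dist}(|a|,\{0,a_1,a_2,\dots\}).$$

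On $\pm I_i$ the last distance equals $\big||a|-a_i\big|$.

Suppose that for large $K$ we are given indices $i(K)\to\infty$, signs, and compact boxes $Q_K'$ in the range space of a locally Lipschitzian map $\pi'$. This last factor may be absent. Define $\pi(x):=(a,\nu(x),\pi'(x))$ and

$$Q_K:=(\pm I_{i(K)})\times\Big[\frac1K-\frac1{4K^2},\frac1K+\frac1{4K^2}\Big]\times Q_K',\qquad Q:=\{a=0\}\cup\bigcup_KQ_K.$$

We impose the constraint

$$\varphi_1:=\operatorname{dist}(\pi(x(T)),Q)-\operatorname{dist}(\pi(x(T)),Q^c)\le0. \tag{4.2}$$

**4.3. LEMMA.** *The tolerance of (4.2) is zero. An original or relaxed trajectory satisfies (4.2) if and only if $a=0$. A $K$-step trajectory with $T\ge1/2$ satisfies it if and only if $a=0$ or $\pi(x_K)\in Q_K$. The constraint is inactive when $\pi(x_K)\in\operatorname{int}Q_K$.*

*Proof.* The set $Q$ is closed because $i(K)\to\infty$. The intervals $I_i$ leave gaps, so $\{a=0\}$ lies in the boundary of $Q$. Hence $\varphi_1(\bar E)=\varphi_1(E_K)=0$. The remaining assertions hold because the $\nu$-interval of $Q_K$ contains neither $0$ nor any $1/K'$ with $K'\ne K$. □

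*Proof of Theorem 4.1(ii).* For large $i$, apply Lemma 4.2 with $\delta=a_i^4$ to obtain $Y_i,T_i',T_i''$. Let $\sigma_i$ be the sign of $T_i''-T_i'$. Let $S_i$ be the segment with ends $T_i'$ and $1+\sigma_ia_i^3$; it contains $T_i''$ in its interior. Put

$$\Theta_i(T):=c\sigma_i(T-1)+(T-1)^2+\Xi(Y_i,T).$$

For large $i$,

$$\Theta_i(T_i')-\Theta_i(T_i'')\ge(c-2a_i^4)|T_i'-T_i''|>0,\qquad\Theta_i(T_i'')\le3a_i^4<ca_i^3\le\Theta_i(1+\sigma_ia_i^3).$$

Thus the values of $\Theta_i$ at both ends of $S_i$ exceed $\Theta_i(T_i'')$ by at least some $m_i>0$.

Let $M:=\|\bar u\|_\infty+1$, and let $Y_{iK}$ be the step function of the means of $Y_i$ over the intervals $[j/K,(j+1)/K]$. Choose $i=i(K)\to\infty$ so slowly that

$$\eta_K:=C_M\big(K^{-1}+\|Y_{iK}-Y_i\|_1\big)<\min\{m_i/2,\ a_i^4\}. \tag{4.3}$$

Here $C_M\ge1$ is a sufficiently large constant depending only on $M$. Denote the values of $Y_{iK}$ by $u_{jK}$. For $0\le j\le K-2$ choose tags $\tau_{jK}\in(0,1/K)$ so that the whole family of tags is linearly independent over $\mathbf Q$. The set

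$$D_0:=(\{0\}\times MB)\cup\{(\tau_{jK},u_{jK})\}_{j,K}$$

is compact.

The state is $x=(s,z,a,r,b,y)$. It is governed by (4.1) and

$$\dot b=r,\qquad(\dot r,\dot y)\in D_0,\qquad r(0)=b(0)=0,\qquad y(0)=\bar y(0).$$

This system has the form $Ax+D$ with $A^2=0$ and $A^*\mathbf s=0$. Put $\kappa(x):=b/\max\{s,1/2\}^2$. A discrete trajectory with $T\ge1/2$ and $r$-velocities $\tau_j$ satisfies

$$\kappa(x_K)=K^{-2}\sum_{j=0}^{K-2}(K-1-j)\tau_j.$$

Let $\kappa_K$ be the value obtained for $\tau_j=\tau_{jK}$. No other sequence gives this value. Indeed, by independence each of the $K-1$ tags must occur, hence exactly once, and its coefficient fixes its position.

This sequence is isolated in the compact set of possible sequences. Hence there is $d_K>0$ such that $|\kappa(x_K)-\kappa_K|\le d_K$ forces the first $K-1$ velocities of $(r,y)$ to be $(\tau_{jK},u_{jK})$.

Impose (4.2) with the sign $\sigma_{i(K)}$, the map $\pi'=(\kappa,s)$, and $Q_K'=[\kappa_K-d_K,\kappa_K+d_K]\times S_{i(K)}$. Extend $\bar y$ to a Lipschitz function on $\mathbf R$, and take

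$$\varphi_0:=\psi(a(0))+c|s(T)-1+a(0)|,\qquad f:=\big(|r|+|y-\bar y(s)|-|a|\big)_+.$$

When $a=0$, the original, relaxed, and discrete costs are nonnegative. By Lemma 4.3, $\bar x$ is the unique solution of $(P)$, its cost is zero, and (H) holds.

Now consider a discrete trajectory with the prescribed initial conditions and $\pi(x_K)\in Q_K$. Since $|T-1|<|a|$, its cost is

$$J_K=\Psi(a)+\Theta_i(T)+h\sum_jf(x_j)+R,\qquad\Psi(a):=\psi(a)+c|a|+a^2. \tag{4.4}$$

The remainder $R$ accounts for the last cell, the auxiliary velocities, and the replacement of $Y_{iK}$ by $Y_i$. It does not depend on $a$, and $|R|\le\eta_K$. On $\sigma_iI_i$, the function $\Psi$ has the unique minimizer $\sigma_ia_i$, with value at most $-a_i/2$.

If $\Xi(Y_i,T)\le2a_i^3$, then (4.3) and the Cauchy–Schwarz inequality give

$$|r_j|+|y_j-\bar y(t_j)|=O(a_i^{3/2}). \tag{4.5}$$

In that case, for every $a\in\sigma_iI_i$, the localization holds and $f$ vanishes near all nodes. In particular, $a=\sigma_ia_i$ and $T=T_i''$ give a feasible trajectory of negative cost.

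Consequently every optimal solution has $\pi(x_K)\in Q_K$, and (4.4) yields

$$\Theta_i(T_K)\le\Theta_i(T_i'')+2\eta_K.$$

By (4.3), $T_K$ is interior to $S_i$, and $\Xi(Y_i,T_K)\le5a_i^4+ca_i^3\le2a_i^3$. So (4.5) applies, and optimality forces $a=\sigma_ia_i$. Thus (4.2) is inactive.

Now (2.3) gives $p_K=-\lambda_0c\sigma_i\mathbf s$. By Lemma 2.3, $\liminf\lambda_0>0$ and $\bar H_K/\lambda_0=-c\sigma_i+o(1)$. Hence $|\varrho_K|\to c$, and the scheme breaks down. □

## 5. Convex Differential Inclusions

We call $(P)$ *convex in velocities* if the sets $F(x)$ and the functions $f(x,\cdot)$ are convex. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write $w\in C^\omega$ if $|w(t)-w(t')|\le C\omega(|t-t'|)$.

**5.1. THEOREM.** *For a modulus $\omega$, consider the condition*

$$\int_0^1\omega(\delta)\,\delta^{-3/2}\,d\delta<\infty. \tag{5.1}$$

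(i) *If (5.1) holds, then $\lambda_0\varrho_K\to0$ for every problem that satisfies (H), is convex in velocities, and has $w\in C^\omega$.*

(ii) *If (5.1) fails, there is such a problem in $\mathbf R^4$, with a unique solution, for which the scheme breaks down.*

**5.2. LEMMA.** *Assume (H), and let $w\in C^\omega$ with $\omega(\delta)=o(\sqrt\delta)$. Then*

$$T_K\varrho_K=2\sum_jt_j\langle e_j,\ w(t_{j+1})-w(t_j)\rangle+o(1).$$

*Proof.* Rewrite (2.4) as

$$T_K\varrho_K=\sum_jt_j\langle2v_j-w(t_j)-w(t_{j+1}),\ w(t_{j+1})-w(t_j)\rangle-h\sum_j|v_j-w(t_{j+1})|^2.$$

The last term tends to zero by Proposition 2.1(i) and the continuity of $w$. Replacing the first factor of each inner product by $2e_j$ causes a total error $O(K\omega(h)^2)=o(1)$. □

*Proof of Theorem 5.1(i).* Monotonicity of $\omega$ gives

$$\omega(\delta)\delta^{-1/2}\le C\int_\delta^{2\delta}\omega(t)t^{-3/2}dt. \tag{5.2}$$

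Hence $\omega(\delta)=o(\sqrt\delta)$, and Lemma 5.2 applies.

Put $q_j:=p_{j+1}-2\lambda_0e_j$. Convexity and (2.2) imply

$$\langle q_j,v-v_j\rangle\le\lambda_0[f(x_j,v)-f(x_j,v_j)]\quad\text{for }v\in F(x_j).$$

For the normal cone term this is [8, Proposition 4.6]. For the subgradient term it follows by passing to the limit from Fréchet subgradients, whose velocity components are subgradients in the sense of convex analysis.

Choose $v\in F(x_j)$ within $C|t_j-t_k|$ of $v_k$, and add the inequality with $j$ and $k$ interchanged. Using Proposition 2.1(ii), we get

$$\lambda_0\langle e_j-e_k,\ v_j-v_k\rangle\le C|t_j-t_k|.$$

Since $v_j=e_j+w_j$, it follows that

$$\lambda_0|e_j-e_k|^2\le\lambda_0|w_j-w_k|^2+C|t_j-t_k|\le C|t_j-t_k|.$$

Thus the vectors $g_j:=\lambda_0t_je_j$ satisfy $|g_j-g_k|\le C|t_j-t_k|^{1/2}$. Together with $h\sum_j|g_j|^2\to0$, this gives $\max_j|g_j|\to0$.

We finish with Young's dyadic argument. Put $\delta_m:=2^mh$ and

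$$Z_m:=\sum_j\big\langle g_{2^m\lfloor j/2^m\rfloor},\ w(t_{j+1})-w(t_j)\big\rangle.$$

The increments of $w$ telescope over blocks of $2^m$ cells. For $\delta_m\le T_K$ we therefore have

$$|Z_m-Z_{m+1}|\le C\delta_m^{-1/2}\omega(\delta_m),\qquad|Z_m|\le C\delta_m^{-1}\max_j|g_j|.$$

Fix a small $\delta>0$ and choose $m$ with $\delta/2<\delta_m\le\delta$. Summing the first estimate over the smaller indices and using (5.2), we obtain

$$\limsup_{K\to\infty}|Z_0|\le C\int_0^\delta\omega(t)t^{-3/2}dt.$$

Hence $Z_0\to0$. By Lemma 5.2, $\lambda_0T_K\varrho_K=2Z_0+o(1)\to0$. □

For the converse we need small convex integrands whose time derivative equals $-1$ along the minimizer of the penalized integrand.

**5.3. LEMMA.** *Suppose that (5.1) fails. Then there is a scalar function $\bar u\in C^\omega$ on $\mathbf R$, with $|\bar u|\le1$, that has the following property. For every $\delta\in(0,1)$ there are a number $\eta>0$, a smooth function $g$ with $|g|\le\delta$ and bounded derivative, and a function $G(s,u)$ such that:*

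(a) *$G$ is convex in $u$, Lipschitzian with an absolute constant, and $|G(s,u)|\le\delta(1+|u|)$;*

(b) *on the strip $|u-\bar u(s)-g(s)|<\eta$, the function $G$ is $C^1$, with*

$$\partial_uG=-2g(s),\qquad\partial_sG=-1-2\dot g(s)\big(u-\bar u(s)-g(s)\big).$$

*Proof.* Let $\omega'$ be the right derivative, and put $\mu_k:=\omega'(4^{-k})-\omega'(4^{1-k})\ge0$ for $k\ge1$. Bound $\omega'$ on each interval $[4^{-k},4^{1-k})$ by its values at the ends and integrate. For $0<d\le1$ this gives

$$\sum_k\mu_k\min\{d,4^{-k}\}\le\omega(d)\le\omega'(1)d+\sum_k\mu_k\min\{d,4^{1-k}\}.$$

Since $\int_0^\infty\min\{t,\rho\}t^{-3/2}dt=4\sqrt\rho$, the upper bound shows that $\sum_k2^{-k}\mu_k=\infty$. Put

$$c_k:=\min\{1,2^{-k}\mu_k\},\qquad\bar u(t):=\sum_{k\ge1}c_k2^{-k}\cos4^kt.$$

Then $\sum_kc_k=\infty$, and the lower bound gives $\bar u\in C^\omega$.

Given a large $k_0$, choose $k_1$ with $\Gamma:=\sum_{k=k_0}^{k_1}c_k\ge1$, and set

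$$g(t):=\Gamma^{-1}\sum_{k=k_0}^{k_1}2^{-k}\sin4^kt.$$

We claim that, with absolute constants and for all real $s,t$,

$$|g(t)-g(s)|^2+\Big|\int_s^t\dot g(r)(\bar u(r)-\bar u(s))\,dr\Big|\le C|t-s|, \tag{5.3}$$

$$|g(t)|+\Big|\int_0^t\dot g\,\bar u\,dr-\frac t2\Big|\le C2^{-k_0}. \tag{5.4}$$

Write $d=|t-s|$ and $\theta_k=\min\{1,4^kd\}$. Then $\sum_k2^{-k}\theta_k\le C\sqrt d$, which bounds the first term of (5.3). The integral in (5.3) equals

$$\Gamma^{-1}\sum_{k=k_0}^{k_1}\sum_{l\ge1}c_l2^{k-l}I_{kl},\qquad I_{kl}:=\int_s^t\cos4^kr\,(\cos4^lr-\cos4^ls)\,dr.$$

The diagonal terms contribute at most $2d$. For $l\ne k$ we have $|I_{kl}|\le C4^{-k}\theta_k\theta_l$:

- if $4^kd\le1$, estimate the integrand directly;
- if $4^kd>1\ge4^ld$, integrate by parts;
- otherwise use the product formula and $|4^k\pm4^l|\ge\frac34\cdot4^k$.

The off-diagonal terms therefore contribute at most $C(\sum_k2^{-k}\theta_k)^2\le Cd$. This proves (5.3).

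In the integral in (5.4), the diagonal terms give $t/2+O(4^{-k_0})$. By the product formula, the others are bounded by $C\sum_{k\ge k_0}\sum_l2^{-k-l}$. This proves (5.4).

Now put $u^*:=\bar u+g$ and

$$\ell(s,u):=-2g(s)u+\int_0^s(2\dot g\,u^*-1)\,dr.$$

This $C^1$ function has the derivatives stated in (b). By (5.4), $|\ell|\le C2^{-k_0}(1+|u|)$. Moreover,

$$\ell(t,u^*(s))-\ell(s,u^*(s))=2\int_s^t\dot g(r)(\bar u(r)-\bar u(s))\,dr+(g(t)-g(s))^2-(t-s).$$

Take $\eta:=1/(2\|\dot g\|_\infty)$. By (5.3), there is an absolute constant $L$ such that

$$|\ell(t,u)-\ell(s,u)|\le L|t-s|\quad\text{whenever }|u-u^*(s)|<\eta.$$

Hence the function

$$G(s,u):=\sup_{t\in\mathbf R}\{\ell(t,u)-L|t-s|\}$$

coincides with $\ell$ on the strip. It is a supremum of uniformly Lipschitzian functions affine in $u$, and it satisfies (a) if $k_0$ is large. □

*Proof of Theorem 5.1(ii).* Apply Lemma 5.3 with $\delta=a_i^2$ to obtain $\eta_i,g_i,G_i$. Put $\bar y(s):=\int_0^s\bar u\,dt$. Choose cutoff functions $0\le\chi_i\le1$, equal to $1$ on $I_i$, with disjoint supports in $(0,\infty)$ and Lipschitz constants at most $16/a_i$.

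The state $x=(s,z,a,y)$ is governed by (4.1), $\dot y=u\in[-2,2]$, and $y(0)=0$. Take

$$\varphi_0:=\psi(a(0))+(s(T)-1)^2,\qquad f:=\big(|y-\bar y(s)|-|a|\big)_++\sum_i\chi_i(a)G_i(s,u).$$

The function $f$ is locally Lipschitzian and convex in $u$. Impose (4.2) with positive signs and without $\pi'$. Let $i=i(K)\to\infty$ so slowly that

$$\big(K^{-1}+\omega(2/K)\big)\big(\eta_i^{-1}+\|\dot g_i\|_\infty+a_i^{-1}\big)\to0. \tag{5.5}$$

By Lemma 4.3, the unique solution is $\bar x=(t,t^2/2,0,\bar y)$ with $\bar T=1$. Hypothesis (H) holds, and $w\in C^\omega$.

Fix $T\in[1/2,1+\varepsilon]$, and let $\bar u_j$ be the cell means of $\bar u$. Among trajectories with $a\in I_i$, the unique minimizer is

$$a=a_i,\qquad u_j=\bar u_j+g_i(t_j). \tag{5.6}$$

Indeed, $a_i$ uniquely minimizes $\psi(a)+a^2$ on $I_i$. By (5.5), the point $(t_j,u_j)$ lies in the strip of Lemma 5.3. So $u_j$ is the critical point of the strictly convex function $G_i(t_j,u)+(u-\bar u_j)^2$. Finally, $|y_j-\bar y(t_j)|\le2a_i^2$. Thus the first term of $f$ vanishes near all nodes, and the localization holds.

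For $T=1$, the cost of (5.6) is $-a_i+O(a_i^2)<0$. Since $a=0$ gives a nonnegative cost, every optimal solution has the form (5.6), and (4.2) is inactive.

At its nodes, Lemma 5.3(b) and (5.5) give $\nabla_xf=(-1+o(1))\mathbf s$, while $f=o(1)$. The gradient $\nabla_vf$ points along the $y$-axis, which $A^*$ annihilates. Also $p_K=-2\lambda_0(T_K-1)\mathbf s$. Lemma 2.3 now yields

$$\liminf\lambda_0>0,\qquad p_j/\lambda_0=(1-t_j)\mathbf s+o(1),\qquad\varrho_K\to-1/2.$$

Therefore the scheme breaks down. □

## 6. Problems with a Free Right End

In this section the only endpoint constraints are the equalities $x(0)=\bar x(0)$. No convexity is assumed.

**6.1. THEOREM.** *Let $\omega$ be a modulus.*

(i) *If $\omega(\delta)=o(\sqrt\delta)$, then $\varrho_K\to0$ for every such problem that satisfies (H) and has $w\in C^\omega$.*

(ii) *Otherwise there is such a problem in $\mathbf R^2$, convex in velocities, and a sequence $K_i\to\infty$ along which no limit of multipliers satisfies (2.5).*

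*Proof.* (i) We have $\operatorname{dist}(\dot x^K,F(x^K))\le C/K$. By Filippov's theorem [1], there is a trajectory from $\bar x(0)$ whose state and velocity differ from those of $x^K$ by at most $C/K$ a.e. It is feasible for $(P)$. Hence the first two terms of (2.1) sum to at least $J[\bar x,1]-C/K$.

Next we construct a competitor with $T=1$. The function $\tilde w:=(w,f(\bar x,w))$ has oscillation $O(K^{-1/2})$ on each cell. Let $\tilde w_j$ be its cell means. Choose points $\tau_j$ in the cells successively so that $\xi_j:=\tilde w(\tau_j)-\tilde w_j$ has a nonpositive inner product with $\sum_{k<j}\xi_k$. This is possible because $\tilde w-\tilde w_j$ has mean zero on the cell. Then

$$\Big|\sum_{k<j}\xi_k\Big|^2\le\sum_k|\xi_k|^2\le C,\qquad\text{so}\qquad h\sum_{k<j}\tilde w(\tau_k)=\int_0^{t_j}\tilde w\,dt+O(1/K).$$

Start from $\tilde x_0=\bar x(0)$, and let $\tilde v_j$ be a nearest point of $F(\tilde x_j)$ to $w(\tau_j)$. By continuity, $w(\tau_j)\in F(\bar x(\tau_j))$. The discrete Gronwall inequality gives

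$$|\tilde x_j-\bar x(t_j)|+|\tilde v_j-w(\tau_j)|\le C/K.$$

The cost of this competitor, including the penalty, is at most $J[\bar x,1]+C/K$.

Comparing the two bounds, we see that the optimal penalty is $O(1/K)$. Hence $\sum_j|e_j|^2\le C$. Lemma 5.2 and the Cauchy–Schwarz inequality yield $|\varrho_K|\le C\sqrt K\,\omega(2/K)+o(1)\to0$.

(ii) Choose $c>0$ and integers $K_i$ with $\omega(1/K_i)\ge cK_i^{-1/2}$ and $4\le K_{i+1}/K_i\to\infty$. Put

$$\bar u(t):=\sum_iK_i^{-1/2}(\cos\pi K_it+\sin\pi K_it),\qquad\bar y(s):=\int_0^s\bar u\,dt.$$

By lacunarity and concavity, the increments of $\bar u$ over a distance $d$ are bounded by

$$C\sup_iK_i^{-1/2}\min\{1,K_id\}\le C\omega(d).$$

Consider the problem of minimizing $|s(T)-1|+\int_0^T(y-\bar y(s))^2dt$ subject to $\dot s=1$, $|\dot y|\le3$, and $s(0)=y(0)=0$. Its solution is $(t,\bar y)$ with $\bar T=1$.

For each $T$, the discrete minimizer has the $y$-velocities $\bar u_j$, since they minimize both the running cost and the penalty. At its nodes $f$ and $\nabla f$ vanish. Lemma 2.3 gives $\liminf\lambda_0>0$, and also $|\varrho_K|=1+o(1)$ whenever $T_K\ne1$.

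Now let $K=K_i$ and $T_K=1$. The $i$th term of $\bar u$ has nodal values $(-1)^jK^{-1/2}$ and cell means $(2/\pi)(-1)^jK^{-1/2}$. The sum of the other terms has oscillation $o(K^{-1/2})$ on each cell. By (2.4),

$$\varrho_K=\tfrac12\big[(2/\pi-1)^2-(2/\pi+1)^2\big]+o(1)=-4/\pi+o(1).$$

In both cases (2.6) excludes (1.3). □

## 7. Necessary Conditions from Rescaled Approximations

In the *rescaled scheme*, the last term of (2.1) is replaced by

$$\sum_j\int_{j/K}^{(j+1)/K}|v_j-w(t)|^2dt. \tag{7.1}$$

**7.1. PROPOSITION.** *Under (H) alone, the rescaled scheme admits multipliers satisfying (2.2) and (2.3) with*

$$\varrho_K=0,\qquad e_j=\frac1{T_K}\Big(v_j-K\int_{j/K}^{(j+1)/K}w\,dt\Big),$$

*and Proposition 2.1 remains valid. Thus [8, Theorem 6.1] holds for every Lipschitz optimal arc under (H).*

*Proof.* The proof of [8, Theorem 3.2] establishes two facts. First, the cost of $\zeta^K$ tends to $J[\bar x,1]$. Second, along feasible discrete trajectories, the lower limit of the unpenalized cost is at least the relaxed infimum, which is $J[\bar x,1]$.

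The first fact is unchanged because the two penalties agree at $T=1$. The second does not involve the penalty. Hence all penalty terms tend to zero along optimal solutions, which exist by compactness. Continuity of dilations in $L^2$ gives Proposition 2.1(i).

In [8, Section 5] the multiplier rule is applied in the variables $(x_j,v_j,T)$. In these variables (7.1) is smooth and independent of $T$, and its gradient in $v_j$ is $2he_j$. This gives the stated conditions. The rest of the limiting argument uses only that the $e_j$ are bounded and tend to zero in $L^2$. □

The resulting necessary conditions are known by other methods [11], which also give a constant Hamiltonian. Our last result shows that neither scheme delivers this stronger conclusion.

**7.2. THEOREM.** *Let $\eta$ be a Lipschitz function on $[0,1]$ with mean zero. There is a problem in $\mathbf R^3$ satisfying (H), with single-valued affine $F$ and a polynomial solution, for which every limit of multipliers of either scheme satisfies $\lambda_0>0$ and $H(t)=\lambda_0\eta(t)$.*

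*Proof.* Let $l$ be a Lipschitz constant of $\eta$. Choose Lipschitz cutoffs $0\le\chi_K\le1$, equal to $1$ near $1/K$, with disjoint supports in $(0,\infty)$. Using narrow bumps, choose $g_K\in C^1(\mathbf R)$ with $|g_K'|\le l$ and

$$g_K'(j/K)=K\big[\eta((j+1)/K)-\eta(j/K)\big],\qquad\|g_K\|_\infty(1+\|\chi_K'\|_\infty)\le\frac1{4K}.$$

Take the dynamics (4.1), a large constant $L$, and

$$f:=\sum_K\chi_K(a)g_K(s),\qquad\varphi_0:=L|s(T)-1|+|a(0)-\nu(x(T))|.$$

The function $f$ has Lipschitz constants $l$ in $s$ and $1/4$ in $a$, and $|f|\le\min\{|a|,1\}/4$. Hence $J\ge(L-1)|T-1|+\frac34|a|$, and the unique solution has $T=1$ and $a=0$.

Near $(T,a)=(1,0)$, the discrete cost equals $L|T-1|+|a-1/K|$ plus a function with Lipschitz constants less than $L$ in $T$ and less than $1$ in $a$. So the discrete solution has $T_K=1$ and $a=1/K$.

By (2.2) and (2.3), the $a$-component of $p_j$ vanishes. The first block of (2.3) then selects the subgradient $-2/K$ of the second absolute value in $\varphi_0$. Hence $p_K$ differs from a multiple of $\mathbf s$ by $O(\lambda_0/K)$. Lemma 2.3 gives $\liminf\lambda_0>0$ and

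$$p_j/\lambda_0=(\eta(t_j)+\mu_K)\mathbf s+o(1)$$

for some constants $\mu_K$. Since $\eta$ has mean zero, $\bar H_K/\lambda_0=\mu_K+o(1)$. By Theorem 4.1(i) or Proposition 7.1, $\varrho_K\to0$. Therefore $\mu_K\to0$, and $H=\lambda_0\eta$ in the limit. □

## 8. Concluding Remarks

*8.1. Remark.* On the Hölder scale, general problems require exponent $1$. The other two classes allow every exponent greater than $1/2$, but not $1/2$ itself. These two classes differ logarithmically. For $\omega(\delta)=\sqrt\delta\,|\log\delta|^{-\beta}$ near zero, convexity in velocities requires $\beta>1$, while a free right end requires only $\beta>0$. Theorem 4.1(ii) also applies to the Cantor function as a velocity. So continuity and bounded variation together do not suffice for general problems.

*8.2. Remark.* The counterexamples of Sections 4 and 5 use the degenerate constraint (4.2), which the hypotheses of [8] permit. Those of Sections 3 and 6 do not use it. We have not determined the threshold for general endpoint constraints under a constraint qualification. Nor have we decided whether the failure in Theorem 6.1(ii) can always be made to occur along the whole sequence.
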